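# Instance-Optimal Recovery from Inaccurate Saturated Measurements at All Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article concerns the recovery of $\mathbf x\in\mathbb R^N$ from $\mathcal S(\mathbf{Ax}+\mathbf e)\in\mathbb R^m$, where $\mathcal S$ saturates each entry at $\pm\mu$ and $\|\mathbf x\|_2\le\beta\mu\sqrt m$. For Gaussian matrices, Foucart and Li obtained a relative error $\delta$, plus a noise term, from a number of measurements proportional to $\delta^{-9}$. We show that a linear program without tuning parameters recovers all $s$-sparse vectors exactly from $m\asymp\beta s\ln(eN/s)\le N$ accurate measurements. For arbitrary $\mathbf x$ and $\mathbf e$, we bound its error in terms of the sparsity defect and of the noise left after discarding a fraction of order $1/(\beta\ln(e\beta))$ of gross errors. The bound holds for every isotropic log-concave distribution of the rows. For Gaussian rows, no procedure improves it by more than a constant factor. In particular, $\delta^{-9}$ becomes $\beta^3\delta^{-2}$, which is optimal. We also answer the two questions that Foucart and Li left open about their own programs.

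*Key words and phrases:* Compressive sensing, saturation, instance optimality, linear programming, log-concave measurements.

*AMS classification:* 94A12, 90C05, 60D05.

## 1 Introduction

Consider a device that is meant to record $\mathbf{Ax}\in\mathbb R^m$ for some $\mathbf x\in\mathbb R^N$, but that is inaccurate and has a limited range. Its output is
$$\mathbf y=\mathcal S(\mathbf{Ax}+\mathbf e),\qquad \mathcal S(t)=\mathcal S_\mu(t):=\max\{-\mu,\min\{t,\mu\}\},$$
with $\mathcal S$ applied entrywise. When the entries of $\mathbf A$ have variance $1/m$, the severity of the saturation is described by a number $\beta\ge1$ such that $\|\mathbf x\|_2\le\beta\mu\sqrt m$. At the top of this range, only about $m/\beta$ measurements are nonsaturated. We write $\sigma_s(\mathbf x)_p$ for the $\ell_p$-distance from $\mathbf x$ to the $s$-sparse vectors, and we call $\mathbf x$ effectively $s$-sparse if $\|\mathbf x\|_1\le\sqrt s\|\mathbf x\|_2$.

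Building on [10] and [6], Foucart and Li [5] studied the noise-cognizant program
$$(\mathbf x^\sharp,\mathbf e^\sharp)\in\underset{\mathbf z,\mathbf w}{\operatorname{argmin}}\ \|\mathbf z\|_1\quad\text{subject to}\quad \mathcal S(\mathbf{Az}+\mathbf w)=\mathbf y,\quad\|\mathbf w\|_2\le\gamma\eta,\quad\|\mathbf z\|_2\le\gamma'\mu\sqrt m.\tag{1}$$
For Gaussian $\mathbf A$, effectively $s$-sparse $\mathbf x$, and $\|\mathbf e\|_2\le\eta$, their guarantees are as follows:

(i) if $\|\mathbf x\|_2\le\alpha\mu\sqrt m$ for a small constant $\alpha$, then $\|\mathbf x-\mathbf x^\sharp\|_2\le C\sigma_s(\mathbf x)_1/\sqrt s+D\eta$ once $m\ge\kappa s\ln(eN/s)$;

(ii) if $\alpha\mu\sqrt m<\|\mathbf x\|_2\le\beta\mu\sqrt m$, then $\|\mathbf x-\mathbf x^\sharp\|_2\le C\delta\|\mathbf x\|_2+D\eta$ once $m\ge\kappa\delta^{-9}s\ln(eN/s)$, where $\kappa,C,D$ depend on $\gamma'\ge\beta$.

They left open whether the last constraint in (1) is needed, and whether the noise-ignoring program, in which $\mathbf w=\mathbf 0$, is robust in regime (ii).

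The closest later work is by Abdalla, Freeman, Ramos, and Taylor [1]. For suitable random matrices and large $\beta$, they proved that $\|\mathcal S(\mathbf{Ax})-\mathcal S(\mathbf{Ax}')\|_2\ge c\beta^{-3/2}\|\mathbf x-\mathbf x'\|_2$ for $s$-sparse vectors when $m\ge C\beta\ln(\beta)s\ln(eN/s)$, and that the exponent $3/2$ is sharp. They also considered effectively sparse vectors, with $\beta^3\ln\beta$ in place of $\beta\ln\beta$, and general row distributions, with an unspecified dependence on $\beta$. These stability estimates do not come with a tractable procedure. Injectivity on low-dimensional cones at small magnitude is studied in [15], and general frameworks for nonlinear observations appear in [8] (uniform recovery) and [3] (instance optimality). To our knowledge, the best possible error for nonsparse vectors at a given saturation level has not been determined.

We determine it here, and we attain it for a wide class of matrices. Throughout, $N\ge2$ and the rows of $\sqrt m\mathbf A$ are independent copies $\mathbf g_1,\dots,\mathbf g_m$ of a random vector $\mathbf g$. We assume that, for some $a\in(0,1)$ and all orthonormal $\mathbf u,\mathbf v$, the pair $(\langle\mathbf g,\mathbf u\rangle,\langle\mathbf g,\mathbf v\rangle)$ has a density $p$ with
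$$a\,\mathbb 1_{[-a,a]^2}(t_1,t_2)\le p(t_1,t_2)\le a^{-1}\exp(-a|t_1|-a|t_2|).\tag{2}$$
Conditions of this kind are used in learning theory [4]. All isotropic log-concave vectors satisfy (2) with an absolute constant $a$ (see the appendix). Examples are Gaussian vectors and uniform vectors on isotropic convex bodies.

To describe the procedure, let $I:=\{i:|y_i|<\mu\}$ and $K:=\big(|I|\ln(e(N+m)/|I|)\big)^{-1/2}$. Take any solution $(\mathbf z,\tau)\in\mathbb R^N\times\mathbb R$ of
$$\text{minimize }\ \|\mathbf z\|_1+K\sqrt m\,\|(\mathbf{Az}-\tau\mathbf y)_I\|_1\quad\text{subject to}\quad\mu m\tau+\langle\operatorname{sgn}(\mathbf y),\mathbf{Az}\rangle=1.\tag{3}$$
With slack variables, this is a feasible linear program with nonnegative objective, so a solution exists. Set $\Gamma(\mathbf y):=\mathbf z/\tau$, or $\Gamma(\mathbf y):=\mathbf 0$ if $I=\emptyset$ or $\tau=0$. Let $\Gamma_\beta(\mathbf y)$ be the projection of $\Gamma(\mathbf y)$ onto the centered Euclidean ball of radius $\beta\mu\sqrt m$.

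Program (3) combines several known ideas: normalization by the signs [14], an extra coordinate carrying the magnitude [9], an $\ell_1$ data fit against gross errors [2], and an unsquared penalty against unknown noise levels [13].

With
$$L:=\ln\big(e\beta(1+N/m)\big),$$
our results are the following.

- **Main estimate (Proposition 1).** If $m\ge\kappa\beta sL$ and $m\ge\kappa\beta q\ln(e\beta)$, then all $\mathbf x$ with $\|\mathbf x\|_2\le\beta\mu\sqrt m$ and all $\mathbf e$ satisfy
$$\|\mathbf x-\Gamma_\beta(\mathcal S(\mathbf{Ax}+\mathbf e))\|_2\le C\beta^{3/2}\Big(\sqrt{L/m}\;\sigma_s(\mathbf x)_1+\sigma_q(\mathbf e)_2\Big).\tag{4}$$
Thus $s$-sparse vectors are recovered exactly even if $q$ measurements are arbitrary. For effectively $s$-sparse vectors, the error is at most $\delta\|\mathbf x\|_2+C\beta^{3/2}\|\mathbf e\|_2$ once $m\ge C\beta^3\delta^{-2}sL$.

- **The questions of [5] (Propositions 3 and 4).** The last constraint in (1) can be removed. The noise-ignoring program is robust at every magnitude, but its norm constraint cannot be removed.

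- **Optimality (Proposition 5).** For Gaussian matrices with $N>2m$, no procedure improves either coefficient in (4), or the number $\beta^3\delta^{-2}sL$, by more than a constant factor.

If $\beta s\le m\le N$, then $L\le2\ln(eN/s)$. The first condition for (4) then follows from $m\ge2\kappa\beta s\ln(eN/s)$.

Section 2 lists the properties of $\mathbf A$ that we use, and Section 3 derives (4) from them. Sections 4 and 5 treat the two programs of [5]. Section 6 contains the lower bounds. The new properties of Section 2 are proved in the appendix.

## 2 Technical Tools

### 2.1 Normalization and scales

By homogeneity, all proofs assume that $\mu\sqrt m=1$. We put
$$\mathbf G:=\sqrt m\mathbf A,\qquad\mathbf f:=\sqrt m\,\mathbf e,\qquad\bar{\mathbf y}:=\sqrt m\,\mathbf y=\mathcal S_1(\mathbf{Gx}+\mathbf f),$$
and we write $\mathbf G_J$ for the submatrix formed by the rows in $J$.

The proofs use two parameters. The first, $\varepsilon>0$, is small enough in terms of $a$. The second, $\theta\in(0,\varepsilon^2]$, is small enough in terms of $a$ and $\varepsilon$. In this section and in the proofs, the positive constants $c,C$ depend on $a$ but not on $\varepsilon,\theta$, while $c',C'$ may depend on all three. Their values can change from line to line. Once $\varepsilon$ and $\theta$ are fixed, all constants depend on $a$ only.

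To a scale $b\ge1$ we attach
$$n:=\frac mb,\qquad L_b:=\ln\frac{e(N+m)}{n},\qquad k:=\Big\lfloor\frac{\theta n}{L_b}\Big\rfloor,\qquad q_b:=\Big\lfloor\frac{\theta n}{\ln(eb)}\Big\rfloor.$$
Note that $L_\beta=L$. We only use scales with $k\ge1$, and we set $\|\mathbf h\|_*:=\|\mathbf h\|_2+\|\mathbf h\|_1/\sqrt k$. A vector $\mathbf x$ is called *$b$-regular* if
$$b/2\le\max\{1,\|\mathbf x\|_2\}\le b\qquad\text{and}\qquad\sigma_k(\mathbf x)_1\le\varepsilon\sqrt k.$$
In this case, $\|\mathbf x\|_*\le2\|\mathbf x\|_2+\varepsilon\le3b$.

At each scale, properties (5)–(8) below hold together with probability at least $1-C\exp(-\theta n)$.

### 2.2 Estimates for all rows and for few rows

For all $\mathbf h\in\mathbb R^N$ and all sets $O$ of at most $q_b$ rows,
$$m\big(c\|\mathbf h\|_2-\varepsilon\|\mathbf h\|_*\big)\le\|\mathbf{Gh}\|_1\le m\big(C\|\mathbf h\|_2+\varepsilon\|\mathbf h\|_*\big),\tag{5}$$
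$$\|\mathbf G_O\mathbf h\|_1\le\varepsilon\sqrt\theta\,n\,\|\mathbf h\|_*.\tag{6}$$

### 2.3 Restricted invertibility of the nonsaturated rows

Let $U(\mathbf x):=\{i:|\langle\mathbf g_i,\mathbf x\rangle|\le3/4\}$ and $Q(\mathbf x):=\{i:|\langle\mathbf g_i,\mathbf x\rangle|\le2\}$. We measure the distance from $(\mathbf h,t)\in\mathbb R^N\times\mathbb R$ to the line spanned by $(\mathbf x,1)$ by
$$d_{\mathbf x}(\mathbf h,t):=\min_{\lambda\in\mathbb R}\big(\|\mathbf h-\lambda\mathbf x\|_2+|t-\lambda|\big).$$
For all $b$-regular $\mathbf x$, all sets $E$ of at most $\varepsilon n$ rows, and all $(\mathbf h,t)$,
$$cn\le|U(\mathbf x)|\le|Q(\mathbf x)|\le Cn,\tag{7}$$
$$\|\mathbf G_{U(\mathbf x)\setminus E}(\mathbf h-t\mathbf x)\|_1\ge n\Big(c\,d_{\mathbf x}(\mathbf h,t)-C\sqrt\varepsilon\,(\|\mathbf h\|_*+|t|)\Big).\tag{8}$$
The nonsaturated rows are nearly orthogonal to $\mathbf x$, so they are badly conditioned when $b$ is large. In the homogeneous coordinates of (8), the constants are nevertheless independent of $b$.

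### 2.4 Quotient property

For Gaussian matrices we also use the quotient property, which goes back to [16], in the form stated in [5, Section 2.4] and derived from [7, Chapter 11]. There are absolute constants $c,d_0>0$ such that a standard Gaussian $m'\times N'$ matrix $\mathbf G'$ with $N'\ge2m'$ has the following property with probability at least $1-\exp(-cm')$. Every $\mathbf f\in\mathbb R^{m'}$ can be written as
$$\mathbf f=\mathbf G'\mathbf u,\qquad\|\mathbf u\|_2\le\frac{d_0\|\mathbf f\|_2}{\sqrt{m'}},\qquad\|\mathbf u\|_1\le\frac{d_0\|\mathbf f\|_2}{\sqrt{\ln(eN'/m')}}.\tag{9}$$

## 3 Recovery at All Magnitudes

Our main result covers the small and intermediate regimes together.

**Proposition 1.** *Assume (2). There are constants $\kappa,c,C>0$, depending only on $a$, with the following property. Let $\beta\ge1$, and let $s\ge1$ and $q\ge0$ be integers such that*
$$m\ge\kappa\beta\max\{sL,\ q\ln(e\beta)\}.$$
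*Then, with probability at least $1-C\exp(-cm/\beta)$, estimate (4) holds for all $\mathbf x\in\mathbb R^N$ with $\|\mathbf x\|_2\le\beta\mu\sqrt m$ and all $\mathbf e\in\mathbb R^m$. Whenever its right-hand side is at most $c\beta\mu\sqrt m$, it also holds for $\Gamma$ in place of $\Gamma_\beta$.*

*Proof.* Take $\kappa\ge1/\theta$. At each scale $b=2^{-j}\beta\ge1$, $j=0,1,\dots$, we then have $k\ge s$ and $q_b\ge q$. We assume (5)–(8) at all these scales. The failure probability is at most $\sum_jC\exp(-\theta2^jm/\beta)\le C\exp(-\theta m/\beta)$. Put
$$\mathcal E:=\sqrt\beta\Big(\sqrt{L/m}\;\sigma_s(\mathbf x)_1+\sigma_q(\mathbf e)_2\Big).$$
We must bound the error by $C'\beta\mathcal E$. Let $c'$ be a sufficiently small constant.

**Case 1: $\mathcal E\ge c'$.** Both $\mathbf x$ and $\Gamma_\beta(\mathbf y)$ have norm at most $\beta$, so the error is at most $2\beta\le C'\beta\mathcal E$.

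**Case 2: $\mathcal E<c'$.** Work at the smallest of the above scales with $b\ge\max\{1,\|\mathbf x\|_2\}$. Let $O$ index $q_b$ largest absolute entries of $\mathbf f$, and let $\mathbf f'$ be $\mathbf f$ with these entries set to zero. Since $k\ge\theta n/(2L_b)$,
$$\zeta:=\frac{\sigma_k(\mathbf x)_1}{\sqrt k}+\frac{\|\mathbf f'\|_2}{\sqrt n}\le C'\mathcal E.$$
We may thus assume $\zeta\le\varepsilon$, so that $\mathbf x$ is $b$-regular. The argument has three steps.

*Step 1: the size of the weight $K$.* The set $E:=O\cup\{i:|f'_i|\ge1/4\}$ has at most $\theta n+16\zeta^2n\le\varepsilon n$ elements. Moreover,
$$U(\mathbf x)\setminus E\subseteq I\setminus O\qquad\text{and}\qquad I\subseteq Q(\mathbf x)\cup E.$$
By (7), $cn\le|I|\le Cn$. The numbers $\ln(e(N+m)/|I|)$ and $L_b$ are at least $1$ and differ by at most $C$, so they are comparable. Consequently,
$$\rho:=\frac{Kn}{\sqrt k}\quad\text{satisfies}\quad\frac c{\sqrt\theta}\le\rho\le\frac C{\sqrt\theta},\qquad\text{and}\qquad\|\mathbf f'_I\|_1\le Cn\zeta.\tag{10}$$

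*Step 2: the linear constraint.* The constraint in (3) prescribes a positive value for
$$\varphi(\mathbf z,\tau):=\tau+\frac1m\langle\operatorname{sgn}(\mathbf y),\mathbf{Gz}\rangle.$$
For every $i$, we have $\operatorname{sgn}(y_i)\langle\mathbf g_i,\mathbf x\rangle\ge|\langle\mathbf g_i,\mathbf x\rangle|-2|f_i|$. We use this outside $O$, together with (5), (6), and $\|\mathbf f'\|_1\le\varepsilon m$, to obtain
$$\varphi(\mathbf x,1)\ge1+\frac{\|\mathbf{Gx}\|_1-2\|\mathbf G_O\mathbf x\|_1-2\|\mathbf f'\|_1}m\ge1+c\|\mathbf x\|_2-3\varepsilon\|\mathbf x\|_*-2\varepsilon\ge cb.$$
Changing the prescribed positive value only rescales the solutions of (3) and does not affect $\mathbf z/\tau$. We therefore take it to be $\varphi(\mathbf x,1)$. Then $(\mathbf x,1)$ is feasible, and the solution has the form $(\mathbf z,\tau)=(\mathbf x+\mathbf h,1+t)$ with $\varphi(\mathbf h,t)=0$.

Put $R:=\|\mathbf h\|_*+|t|$ and $d:=d_{\mathbf x}(\mathbf h,t)$, and let $\lambda$ attain the minimum defining $d$. By (5),
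$$cb|\lambda|\le|\lambda|\varphi(\mathbf x,1)=|\varphi(\mathbf h-\lambda\mathbf x,t-\lambda)|\le Cd+\varepsilon R+3\varepsilon b|\lambda|.$$
The last term is absorbed by the left-hand side. Hence
$$\|\mathbf h\|_2+|t|\le d+2b|\lambda|\le Cd+C\varepsilon R.\tag{11}$$

*Step 3: minimality.* Let $W:=\|(\mathbf{Gz}-\tau\bar{\mathbf y})_I\|_1-\|\mathbf f_I\|_1$. Comparing $(\mathbf z,\tau)$ with $(\mathbf x,1)$ gives $\|\mathbf x+\mathbf h\|_1+KW\le\|\mathbf x\|_1$. Splitting along $k$ largest absolute entries of $\mathbf x$ gives
$$\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1\ge\|\mathbf h\|_1-2\sqrt k\|\mathbf h\|_2-2\sigma_k(\mathbf x)_1.\tag{12}$$
It follows that
$$\frac{\|\mathbf h\|_1}{\sqrt k}+\rho\frac Wn\le2\|\mathbf h\|_2+2\zeta.\tag{13}$$

For $i\in I$, we have $\bar y_i=\langle\mathbf g_i,\mathbf x\rangle+f_i$, so
$$\langle\mathbf g_i,\mathbf z\rangle-\tau\bar y_i=\langle\mathbf g_i,\mathbf h\rangle-t\bar y_i-f_i=\langle\mathbf g_i,\mathbf h-t\mathbf x\rangle-(1+t)f_i.$$
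By the middle expression and (6), the indices in $I\cap O$ contribute at least $-\|\mathbf G_O\mathbf h\|_1-q_b|t|\ge-\varepsilon\sqrt\theta\,nR$ to $W$. The indices in $I\setminus O$ contribute at least $-\|\mathbf f'_I\|_1$. By the last expression, they also contribute at least
$$\|\mathbf G_{U(\mathbf x)\setminus E}(\mathbf h-t\mathbf x)\|_1-(2+|t|)\|\mathbf f'_I\|_1.$$
In view of (8), (10), and $\zeta\le\varepsilon$, we obtain the two bounds
$$\frac Wn\ge-\varepsilon\sqrt\theta R-C\zeta\qquad\text{and}\qquad\frac Wn\ge cd-C\sqrt\varepsilon R-C\zeta.\tag{14}$$

The first bound, inserted in (13), gives $\|\mathbf h\|_1/\sqrt k\le2\|\mathbf h\|_2+C\varepsilon R+C'\zeta$. With (11), this yields
$$R\le Cd+C\varepsilon R+C'\zeta.$$
Inequality (13) also gives $W/n\le2(R+\zeta)/\rho\le C\varepsilon(R+\zeta)$. The second bound in (14) then yields
$$d\le C\sqrt\varepsilon R+C\zeta.$$
Thus $R\le C\sqrt\varepsilon R+C'\zeta$. Since $C$ does not depend on $\varepsilon$, a small $\varepsilon$ gives $R\le C'\zeta$.

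For $c'$ small enough, we have $|t|\le R\le1/2$, and therefore
$$\|\Gamma(\mathbf y)-\mathbf x\|_2=\frac{\|\mathbf h-t\mathbf x\|_2}{1+t}\le2bR\le C'\beta\mathcal E.$$
Projecting onto a ball that contains $\mathbf x$ does not increase this error. □

## 4 Noise-cognizant $\ell_1$-minimization without a Norm Constraint

We turn to the programs of [5]. Both are handled by one estimate for vectors consistent with the data. It is stated in the normalization of Section 2.

**Lemma 2.** *Suppose that $m\ge2\beta^3sL/\theta$ and that (7)–(8) hold at all scales $b=2^{-j}\beta\ge1$, $j\ge0$. There is a constant $c_*\in(0,1)$, depending only on $a$, such that the following holds. If*
$$\|\mathbf x\|_2\le\beta\qquad\text{and}\qquad\sqrt\beta\big(\sqrt{L/m}\;\sigma_s(\mathbf x)_1+\|\mathbf e\|_2\big)\le c_*,\tag{15}$$
*and if $\mathcal S(\mathbf{Az}+\mathbf w)=\mathcal S(\mathbf{Ax}+\mathbf e)$ and $\|\mathbf z\|_1\le\|\mathbf x\|_1+\xi$ with $\xi\ge0$, then*
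$$\|\mathbf z-\mathbf x\|_2\le C'\beta^{3/2}\Big(\sqrt{L/m}\,\big(\sigma_s(\mathbf x)_1+\xi\big)+\|\mathbf e\|_2+\|\mathbf w\|_2\Big).$$

*Proof.* Choose $b$ as in the previous proof. Then $k\ge\beta^2s$. For $c_*$ small enough, we have $\sigma_s(\mathbf x)_1\le\varepsilon\sqrt k$ and $\|\mathbf f\|_2\le\varepsilon\sqrt n$. Hence $\mathbf x$ is $b$-regular, $\|\mathbf x\|_1\le2\sqrt k$, and $E:=\{i:|f_i|\ge1/4\}$ has at most $\varepsilon n$ elements.

Let $\mathbf h:=\mathbf z-\mathbf x$, and write $d:=d_{\mathbf x}(\mathbf h,0)=\|\mathbf h-\lambda\mathbf x\|_2+|\lambda|$. Then $\|\mathbf h\|_2\le bd$. Inequality (12), with $s$ in place of $k$, gives $\|\mathbf h\|_1\le2\sqrt k\,d+2\sigma_s(\mathbf x)_1+\xi$. Therefore
$$\|\mathbf h-\lambda\mathbf x\|_*+|\lambda|\le5d+\frac{2\sigma_s(\mathbf x)_1+\xi}{\sqrt k}.$$
The measurements in $U(\mathbf x)\setminus E$ are nonsaturated, so $\mathbf{Gh}=\sqrt m(\mathbf e-\mathbf w)$ on this set, which has at most $Cn$ elements. We apply (8) to $(\mathbf h-\lambda\mathbf x,-\lambda)$, at which $d_{\mathbf x}$ also equals $d$, and we find
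$$cd\le C\sqrt\varepsilon\Big(5d+\frac{2\sigma_s(\mathbf x)_1+\xi}{\sqrt k}\Big)+C\sqrt b\,\|\mathbf e-\mathbf w\|_2.$$
The term in $d$ on the right is absorbed. The claim follows from $\|\mathbf h\|_2\le\beta d$ and $1/\sqrt k\le C'\sqrt{\beta L/m}$. □

In the next statement, the value $\gamma'=\infty$ means that the last constraint in (1) is absent.

**Proposition 3.** *Assume (2). There are constants $\kappa,c,C>0$, depending only on $a$, such that, if $\beta\ge1$ and $m\ge\kappa\beta^3sL$, then the following holds with probability at least $1-C\exp(-cm/\beta)$. For all $\gamma\ge1$ and $\gamma'\in[\beta,\infty]$, all effectively $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le\beta\mu\sqrt m$, and all $\mathbf e$ with $\|\mathbf e\|_2\le\eta$, every solution of (1) satisfies*
$$\|\mathbf x-\mathbf x^\sharp\|_2\le C\beta^{3/2}\Big(\sqrt{L/m}\;\sigma_s(\mathbf x)_1+\gamma\eta\Big).$$

*Proof.* We choose a large constant $M$ first and a large $\kappa$ afterwards. We assume (7)–(8) at the scales of Lemma 2 and at the scale $M\beta$. Since $(\mathbf x,\mathbf e)$ is feasible, $\|\mathbf x^\sharp\|_1\le\|\mathbf x\|_1\le\beta\sqrt s$.

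**Case 1: $\sqrt\beta\gamma\eta>c_*/2$.** It suffices to prove that $\|\mathbf x^\sharp\|_2\le M\beta$, for the error is then at most $(M+1)\beta\le C'\beta^{3/2}\gamma\eta$.

Suppose the contrary, and put $\mathbf v:=M\beta\,\mathbf x^\sharp/\|\mathbf x^\sharp\|_2$. At the scale $M\beta$, we have
$$k\ge\frac{\theta\kappa\beta^2s}{2M\ln(eM)}\ge\frac{\beta^2s}{\varepsilon^2}.$$
Since $\|\mathbf v\|_1\le\beta\sqrt s$, the vector $\mathbf v$ is $M\beta$-regular. By (7),
$$|Q(\mathbf x^\sharp)|\le|Q(\mathbf v)|\le\frac{Cm}{M\beta}.\tag{16}$$

Let $V(\mathbf z)$ be the Euclidean distance from $\mathbf{Gz}$ to $\mathcal C:=\mathcal S_1^{-1}(\bar{\mathbf y})$, which is a product of points and closed half-lines. The first two constraints of (1) can be met exactly when $V(\mathbf z)\le\sqrt m\gamma\eta$. By minimality,
$$V(\lambda\mathbf x^\sharp)>\sqrt m\gamma\eta\ge V(\mathbf x^\sharp)\qquad\text{for }0\le\lambda<1.$$
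So $V(\mathbf x^\sharp)=\sqrt m\gamma\eta$, and the derivative of $\lambda\mapsto V(\lambda\mathbf x^\sharp)^2$ at $1$ is nonpositive. This derivative is $2\langle\mathbf r,\mathbf p\rangle$, where $\mathbf p:=\mathbf{Gx}^\sharp$ and $\mathbf r$ is $\mathbf p$ minus its projection onto $\mathcal C$.

Each $r_i$ equals $0$ or $p_i-\bar y_i$, with $|\bar y_i|\le1$. Hence $r_ip_i\ge r_i^2/2$ when $|p_i|>2$, and $r_ip_i\ge r_i^2/2-1/2$ always. Summing over $i$ and using (16), we get
$$m\gamma^2\eta^2=\|\mathbf r\|_2^2\le|Q(\mathbf x^\sharp)|\le\frac{Cm}{M\beta}.$$
For $M>4C/c_*^2$, this contradicts the assumption of Case 1.

**Case 2: $\sqrt\beta\gamma\eta\le c_*/2$.** Since $\sqrt{\beta L/m}\,\sigma_s(\mathbf x)_1\le\kappa^{-1/2}\le c_*/2$, condition (15) holds. Lemma 2, with $\xi=0$ and $\mathbf w=\mathbf e^\sharp$, gives the result. □

## 5 Noise-ignoring $\ell_1$-minimization

The second program of [5] is
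$$\mathbf x^\star\in\operatorname{argmin}\|\mathbf z\|_1\quad\text{subject to}\quad\mathcal S(\mathbf{Az})=\mathbf y,\quad\|\mathbf z\|_2\le\gamma''\mu\sqrt m.\tag{17}$$
We take $\gamma'':=\beta+d_0$, with $d_0$ from (9), and we write $\ell:=\ln(eN/m)$.

**Proposition 4.** *Let $\mathbf A$ have independent $\mathcal N(0,1/m)$ entries, with $N\ge2m$. There are absolute constants $\kappa,c,C>0$ such that, if $\beta\ge1$ and $m\ge\kappa\beta^3sL$, then with probability at least $1-C\exp(-cm/\beta)$,*
$$\|\mathbf x-\mathbf x^\star\|_2\le C\beta^{3/2}\Big(\sqrt{L/m}\;\sigma_s(\mathbf x)_1+\sqrt{L/\ell}\;\|\mathbf e\|_2\Big)$$
*for all $\mathbf x\in\mathbb R^N$ with $\|\mathbf x\|_2\le\beta\mu\sqrt m$ and all $\mathbf e\in\mathbb R^m$.*

Here $1\le L/\ell\le1+\ln(2\beta)$, and $L/\ell\le2$ when $N\ge\beta m$.

*Proof.* Assume (9) for $\mathbf G$, together with the hypotheses of Lemma 2 on the matrix. Applying (9) to $\bar{\mathbf y}$ shows that (17) is feasible.

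**Case 1: the second inequality in (15) fails.** The norm constraint bounds the error by $2\beta+d_0\le C\beta$, which suffices.

**Case 2: it holds.** Then $\|\mathbf e\|_2\le1$. By (9), $\mathbf e=\mathbf{Au}$ with $\|\mathbf u\|_2\le d_0$ and $\|\mathbf u\|_1\le\xi:=d_0\sqrt{m/\ell}\,\|\mathbf e\|_2$. The vector $\mathbf x+\mathbf u$ is feasible, so $\|\mathbf x^\star\|_1\le\|\mathbf x\|_1+\xi$. Lemma 2 with $\mathbf w=\mathbf 0$ concludes the proof. □

The norm constraint in (17) cannot be dropped, even for $\beta=1$. Let $\mathbf x$ be the first basis vector, let $T>1$, and take $\mathbf e:=\mathcal S(T\mathbf{Ax})-\mathbf{Ax}$. With high probability, $\|\mathbf e\|_2\le3$. The data coincide with the accurate measurements of $T\mathbf x$. When $m\ge\kappa T^3\ln(eT(1+N/m))$, Proposition 3 with $\eta=0$ and $\gamma'=\infty$ shows that the unconstrained program returns $T\mathbf x$. Its error $T-1$ is not bounded by any fixed multiple of $\|\mathbf e\|_2$. The same example shows that the projection in $\Gamma_\beta$ is needed when the noise is large.

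## 6 Optimality

The following bounds apply to every recovery map, whether or not it is tractable and whether or not it knows the parameters.

**Proposition 5.** *Let $\mathbf A$ have independent $\mathcal N(0,1/m)$ entries, with $N>2m$, and let $\beta\ge1$. There are absolute constants $c,C>0$ such that, with probability at least $1-C\exp(-cm/\beta)$, every map $\Delta:\mathbb R^m\to\mathbb R^N$ has the following properties.*

*(a) For all $\sigma,\eta\ge0$, there are $\mathbf x$ and $\mathbf e$ with $\|\mathbf x\|_2\le\beta\mu\sqrt m$, $\sigma_1(\mathbf x)_1\le\sigma$, and $\|\mathbf e\|_2\le\eta$ such that*
$$\|\mathbf x-\Delta(\mathcal S(\mathbf{Ax}+\mathbf e))\|_2\ge c\min\Big\{\beta\mu\sqrt m,\ \beta^{3/2}\big(\sqrt{L/m}\;\sigma+\eta\big)\Big\}.$$

*(b) Let $s\ge2$ and $0<\delta<c$. If $\|\mathbf x-\Delta(\mathcal S(\mathbf{Ax}))\|_2\le\delta\|\mathbf x\|_2$ for all effectively $s$-sparse $\mathbf x$ with $\beta/4\le\|\mathbf x\|_2/(\mu\sqrt m)\le\beta$, then $m\ge c\beta^3\delta^{-2}sL$.*

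*(c) Let $1\le s\le N$. If $\Delta$ recovers all $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le\beta\mu\sqrt m$ exactly under all $q$-sparse errors, then $m\ge c\beta\max\{s,q\}$.*

*Proof.* Let $\mathbf x$ be $\beta/2$ times the first basis vector, and let $\mathbf p:=\mathbf{Gx}$. Define $P:=\{i:|p_i|\le4\}$ and $P':=\{i:|p_i|\le4\sqrt\beta\}$. By Chernoff's bound, with the required probability,
$$|P|\le Cm/\beta\qquad\text{and}\qquad cm/\sqrt\beta\le|P'|\le Cm/\sqrt\beta.$$
Let $\mathbf f$ equal $\mathbf p$ on $P$ and vanish elsewhere, so that $\|\mathbf f\|_2\le C\sqrt{m/\beta}$. We first construct $\mathbf u$ with $u_1=0$ and
$$\|\mathbf u\|_2\le C,\qquad\|\mathbf u\|_1\le C\sqrt{\frac m{\beta L}},\qquad\mathbf{Gu}=\mathbf f\text{ on }P',\qquad|(\mathbf{Gu})_i|\le\sqrt\beta\text{ off }P'.\tag{18}$$

Condition on the first column of $\mathbf G$, and let $\mathbf G'$ consist of the other columns. Property (9) for $\mathbf G'_{P'}$ provides $\mathbf u'$ with $\mathbf G'\mathbf u'=\mathbf f$ on $P'$ and
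$$\|\mathbf u'\|_2\le C\beta^{-1/4},\qquad\|\mathbf u'\|_1\le C\sqrt{m/(\beta L)}.$$
Here we used $\ln(e(N-1)/|P'|)\ge\max\{1,L/2-C\}\ge cL$. Among such vectors, take the one of least Euclidean norm. It does not depend on the rows of $\mathbf G'$ outside $P'$.

For $i\notin P'$, we can thus write $(\mathbf G'\mathbf u')_i=\|\mathbf u'\|_2Z_i$ with conditionally independent standard Gaussian $Z_i$. Let $\mathbf f''$ keep those of these entries that exceed $\sqrt\beta$ in absolute value, and let it vanish elsewhere. The variables $Y_i:=Z_i^2\mathbb 1\{|Z_i|>c\sqrt\beta\}$ satisfy $\mathbb E\exp(Y_i/4)\le1+C/\beta$. With probability at least $1-\exp(-m/\beta)$, we therefore have
$$\|\mathbf f''\|_2^2\le\|\mathbf u'\|_2^2\sum_iY_i\le Cm\beta^{-3/2}.$$
Property (9) for $\mathbf G'$ gives $\mathbf u''$ with $\mathbf G'\mathbf u''=\mathbf f''$. Since $L\le C\sqrt\beta\,\ell$, it obeys the two norm bounds in (18). The vector $\mathbf u:=(0,\mathbf u'-\mathbf u'')$ satisfies (18).

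For $0\le t\le1/2$, put $\mathbf x_t:=(1-t)\mathbf x+t\mathbf u$. Inspecting the indices in $P$, in $P'\setminus P$, and outside $P'$ shows that
$$\mathcal S_1(\mathbf{Gx}_t)=\mathcal S_1(\mathbf{Gx})=\mathcal S_1\big(\mathbf G(1-t)\mathbf x+t\mathbf f\big).\tag{19}$$
Both $\mathbf x_t$ and $(1-t)\mathbf x$ are at distance at least $t\beta/2$ from $\mathbf x$. Each equality in (19) thus forces an error of at least $t\beta/4$ on one of the two inputs involved.

For (a), first take $t=c\min\{1,\sigma\sqrt{\beta L/m}\}$. Then $\|\mathbf x_t\|_2\le\beta$ and $\sigma_1(\mathbf x_t)_1\le\sigma$, so the first equality applies. Next take $t=c\min\{1,\sqrt\beta\eta\}$. Then $\|t\mathbf f/\sqrt m\|_2\le\eta$, so the second equality applies. The larger of the two resulting bounds gives the claim.

For (b), take $t=c\min\{1,\sqrt{\beta^3sL/m}\}$. Then $\beta/4\le\|\mathbf x_t\|_2\le\beta$ and $t\|\mathbf u\|_1\le\beta\sqrt s/16$. Hence
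$$\|\mathbf x_t\|_1\le(1+\sqrt s/4)\|\mathbf x_t\|_2\le\sqrt s\|\mathbf x_t\|_2.$$
The first equality in (19) gives $\delta\ge t/4$, which is the claim when $\delta$ is small.

For (c), the second equality in (19) excludes $q\ge|P|$. If $s>|P|$, some nonzero $\mathbf h$ supported on the first $s$ coordinates satisfies $\mathbf G_P\mathbf h=\mathbf 0$. Adding a small multiple of $\mathbf h$ to $\mathbf x$ leaves the data unchanged, so this is excluded too. Thus $\max\{s,q\}\le|P|\le Cm/\beta$. □

Since $\sigma_s(\mathbf x)_1\le\sigma_1(\mathbf x)_1$, Propositions 1 and 5(a) determine the optimal worst-case error up to absolute constants wherever both apply. Part (c) matches the two conditions on $m$ in Proposition 1 only up to their logarithmic factors. We also do not claim that the factor $\sqrt{L/\ell}$ in Proposition 4 is necessary.

## References

[1] P. Abdalla, D. Freeman, J. P. G. Ramos, and M. A. Taylor. *On sharp stable recovery from clipped and folded measurements.* arXiv:2506.20054 (2025).

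[2] E. Candès and T. Tao. *Decoding by linear programming.* IEEE Transactions on Information Theory 51.12 (2005): 4203–4215.

[3] J. Chen and A. Maleki. *Instance optimal sparse recovery from nonlinear observations: a unified framework.* arXiv:2609.02120 (2026).

[4] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. *Learning halfspaces with Massart noise under structured distributions.* arXiv:2002.05632 (2020).

[5] S. Foucart and J. Li. *Sparse recovery from inaccurate saturated measurements.* Acta Applicandae Mathematicae 158 (2018): 49–66.

[6] S. Foucart and T. Needham. *Sparse recovery from saturated measurements.* Information and Inference 6.2 (2017): 196–212.

[7] S. Foucart and H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013).

[8] M. Genzel and A. Stollenwerk. *A unified approach to uniform signal recovery from non-linear observations.* arXiv:2009.09185 (2020).

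[9] K. Knudson, R. Saab, and R. Ward. *One-bit compressive sensing with norm estimation.* IEEE Transactions on Information Theory 62.5 (2016): 2748–2758.

[10] J. Laska, P. Boufounos, M. Davenport, and R. Baraniuk. *Democracy in action: quantization, saturation, and compressive sensing.* Applied and Computational Harmonic Analysis 31.3 (2011): 429–443.

[11] M. Ledoux and M. Talagrand. Probability in Banach Spaces. Springer (1991).

[12] L. Lovász and S. Vempala. *The geometry of logconcave functions and sampling algorithms.* Random Structures & Algorithms 30.3 (2007): 307–358.

[13] H. B. Petersen and P. Jung. *Robust instance-optimal recovery of sparse signals at unknown noise levels.* arXiv:2008.08385 (2020).

[14] Y. Plan and R. Vershynin. *One-bit compressed sensing by linear programming.* Communications on Pure and Applied Mathematics 66.8 (2013): 1275–1297.

[15] V. Sechaud, L. Jacques, P. Abry, and J. Tachella. *Learning to reconstruct from saturated data: audio declipping and high-dynamic range imaging.* arXiv:2602.22279 (2026).

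[16] P. Wojtaszczyk. *Stability and instance optimality for Gaussian measurements in compressed sensing.* Foundations of Computational Mathematics 10.1 (2010): 1–13.

## Appendix

### Proof that isotropic log-concave vectors satisfy (2)

The density $p$ of a two-dimensional marginal is isotropic and log-concave. By [12, Theorem 5.14], there are absolute constants $c,C$ with $p\le C$ everywhere and $p\ge c$ on the centered disc of radius $1/9$. The convex set $\{p\ge c/e\}$ contains this disc and has area at most $e/c$. It therefore lies in an open centered disc of absolute radius $R_0$. On the boundary of the latter, $p\le p(0)/e$. Log-concavity along rays gives $p(\mathbf t)\le p(0)\exp(-\|\mathbf t\|_2/R_0)$ for $\|\mathbf t\|_2\ge R_0$, and (2) follows.

### A deviation inequality and two nets

Let $\mathbf X_1,\dots,\mathbf X_m$ be independent copies of a random vector $\mathbf X$. Let $\mathcal V$ be a finite set, and let $B\ge1$ be such that $\mathbb E\cosh(c\langle\mathbf X,\mathbf v\rangle)\le1+C/B$ for all $\mathbf v\in\mathcal V$. Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. We claim that
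$$Z:=\sup_{\mathbf v\in2\operatorname{conv}\mathcal V}\Big|\sum_i\psi(\langle\mathbf X_i,\mathbf v\rangle)-m\,\mathbb E\psi(\langle\mathbf X,\mathbf v\rangle)\Big|\le\frac{\varepsilon m}B\tag{20}$$
with failure probability at most $2|\mathcal V|\exp(-c\varepsilon^2m/B)$.

Indeed, let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [11, Lemma 6.3 and Theorem 4.12] each cost a factor $2$ inside a convex increasing function. For $0<8\nu\le c$, they give
$$\mathbb E\exp(\nu Z)\le\mathbb E\exp\Big(8\nu\max_{\mathbf v\in\mathcal V}\Big|\sum_i\epsilon_i\langle\mathbf X_i,\mathbf v\rangle\Big|\Big)\le2|\mathcal V|\exp(C\nu^2m/B).$$
The last step uses
$$\cosh(\lambda t)-1\le\lambda^2(\cosh t-1)\qquad\text{for }|\lambda|\le1.\tag{21}$$
Markov's inequality, with $\nu$ a small multiple of $\varepsilon$, proves the claim.

Now fix a scale $b$ with $k\ge1$. Let $\mathcal H$ be a union of symmetric $1/2$-nets of the unit spheres of the coordinate subspaces of dimension $\min\{k,N\}$. Sorting the entries of $\mathbf h$ and splitting them into blocks $S_j$ of size $k$ gives $\sum_j\|\mathbf h_{S_j}\|_2\le\|\mathbf h\|_*$. Hence the unit ball of $\|\cdot\|_*$ lies in $2\operatorname{conv}\mathcal H$.

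A $b$-regular vector is within $2\varepsilon$ of its best $2k$-term approximation in the norm $\|\cdot\|_*$. Take Euclidean $\varepsilon$-nets of the balls of radius $b$ in the coordinate subspaces of dimension $\min\{2k,N\}$. The $\|\cdot\|_*$-balls of radius $5\varepsilon$ around their points cover the $b$-regular vectors. Choosing one regular vector in each ball that contains one, we get a $10\varepsilon$-net $\mathcal X$ of the $b$-regular vectors, made of $b$-regular vectors.

Volume estimates allow us to take
$$\ln|\mathcal H|+\ln|\mathcal X|\le Ck\ln\big(Cb(1+N/k)/\varepsilon\big)\le C\theta\ln(e/\theta)\,n.\tag{22}$$
The second inequality uses $b\le e^{L_b}$, $1+N/k\le2L_be^{L_b}/\theta$, and $\theta\le\varepsilon^2$.

### Proof of the estimates for all rows and for few rows

For a unit vector $\mathbf h$, condition (2) gives $c\le\mathbb E|\langle\mathbf g,\mathbf h\rangle|\le C$ and $\mathbb E\exp(a|\langle\mathbf g,\mathbf h\rangle|/2)\le C$. Property (5) is then (20) with $\mathbf X=\mathbf g$, $\mathcal V=\mathcal H$, $B=1$, and $\psi=|\cdot|$. By (22), it fails with probability at most $C\exp(-\theta n)$ when $\theta$ is small.

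For (6), it suffices to have $\|\mathbf G_O\mathbf h\|_1\le\varepsilon\sqrt\theta\,n/2$ for all $\mathbf h\in\mathcal H$ and $|O|=q_b$. By Markov's inequality and a union bound, this fails with probability at most
$$|\mathcal H|\,(Cem/q_b)^{q_b}\exp(-a\varepsilon\sqrt\theta\,n/4).$$
The definition of $q_b$ gives $q_b\ln(Cem/q_b)\le C\theta\ln(e/\theta)n$. As $\theta\ln(e/\theta)=o(\sqrt\theta)$, the failure probability is at most $\exp(-\theta n)$ for small $\theta$.

### Proof of the restricted invertibility of the nonsaturated rows

We first work at a fixed $\mathbf x_0\in\mathcal X$. Write $\mathbf x_0=\|\mathbf x_0\|_2\mathbf u$ with $\|\mathbf u\|_2=1$, and put
$$\chi:=\mathbb 1\Big\{|\langle\mathbf g,\mathbf u\rangle|\le\frac1{2b}\Big\},\qquad\omega:=\min\Big\{1,\frac1{b|\langle\mathbf g,\mathbf u\rangle|}\Big\}.$$
Let $\chi_i,\omega_i$ be the corresponding quantities for $\mathbf g_i$, and let $J:=\{i:\chi_i=1\}$. Note that $\chi\le\omega^2$ and $\chi|\langle\mathbf g,\mathbf x_0\rangle|\le1/2$. Since $\int\min\{1,(bt)^{-2}\}\,dt=4/b$, the upper bound in (2) gives
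$$\mathbb E\big[\omega^2\exp(a|\langle\mathbf g,\mathbf h\rangle|/2)\big]\le C/b\qquad\text{for }\|\mathbf h\|_2\le1.\tag{23}$$

For a lower bound, write $\mathbf h-t\mathbf x_0=\alpha_1\mathbf u+\alpha_2\mathbf v$ with $\mathbf u,\mathbf v$ orthonormal. Integrating over $|t_1|\le a/(2b)$ and $|t_2|\le a$ yields
$$\mathbb E\big[\chi|\langle\mathbf g,\mathbf h-t\mathbf x_0\rangle|\big]\ge\frac cb\Big(\frac{|\alpha_1|}b+|\alpha_2|\Big)\ge\frac cb\,d_{\mathbf x_0}(\mathbf h,t).\tag{24}$$
For the last step, take $\lambda=t$ in the definition of $d_{\mathbf x_0}$ if $\|\mathbf x_0\|_2\le1$, and $\lambda=t+\alpha_1/\|\mathbf x_0\|_2$ otherwise. In both cases, $d_{\mathbf x_0}(\mathbf h,t)\le|\alpha_2|+2|\alpha_1|/b$.

We now apply (20) with $B=b$ three times, its hypothesis being ensured by (21) and (23):

- to $\mathbf X=\chi\cdot(\mathbf g,-\langle\mathbf g,\mathbf x_0\rangle)$, with $\mathcal V=(\mathcal H\times\{0\})\cup\{(\mathbf 0,\pm1)\}$ and $\psi(r)=\min\{|r|,\varepsilon^{-1/2}\}\ge|r|-\sqrt\varepsilon r^2$;
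- to $\mathbf X=\chi\mathbf g$, with $\mathcal V=\mathcal H$ and $\psi(r)=|r|$;
- to $\mathbf X=\omega\mathbf g$, with $\mathcal V=\mathcal H$ and $\psi(r)=(|r|-1)_+\le r^2$.

The means are estimated by (23) and (24). For all $\|\mathbf h\|_*+|t|\le1$, we obtain
$$\sum_{i\in J}\min\big\{|\langle\mathbf g_i,\mathbf h-t\mathbf x_0\rangle|,\varepsilon^{-1/2}\big\}\ge n\big(c\,d_{\mathbf x_0}(\mathbf h,t)-C\sqrt\varepsilon\big),\tag{25}$$
$$\|\mathbf G_J\mathbf h\|_1\le Cn,\qquad\sum_{i=1}^m\big(\omega_i|\langle\mathbf g_i,\mathbf h\rangle|-1\big)_+\le Cn.\tag{26}$$
In addition, (2) and Chernoff's bound give
$$|J|\ge cn,\qquad\big|\{i:|\langle\mathbf g_i,\mathbf u\rangle|\le8/b\}\big|\le Cn.\tag{27}$$
The probability that (25)–(27) fail for some $\mathbf x_0\in\mathcal X$ is at most $C|\mathcal X||\mathcal H|\exp(-c\varepsilon^2n)$. By (22), this is at most $C\exp(-\theta n)$ for small $\theta$.

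The rest of the argument is deterministic. Let $\mathbf x$ be $b$-regular, and write $\mathbf x=\mathbf x_0+\mathbf r$ with $\mathbf x_0\in\mathcal X$ and $\|\mathbf r\|_*\le10\varepsilon$. By (26), $\|\mathbf G_J\mathbf r\|_1\le C\varepsilon n$. Every $i\in J\setminus U(\mathbf x)$ has $|\langle\mathbf g_i,\mathbf r\rangle|>1/4$, so
$$|J\setminus U(\mathbf x)|\le C\varepsilon n.\tag{28}$$
Together with (27), this proves the lower bound in (7).

The upper bound in (7) is trivial if $b\le2$. If $b>2$, then $\|\mathbf x_0\|_2\ge b/2$. An index $i\in Q(\mathbf x)$ with $|\langle\mathbf g_i,\mathbf u\rangle|>8/b$ then satisfies
$$|\langle\mathbf g_i,\mathbf r\rangle|\ge\frac b2|\langle\mathbf g_i,\mathbf u\rangle|-2\ge\frac b4|\langle\mathbf g_i,\mathbf u\rangle|=\frac1{4\omega_i}.$$
It thus contributes at least $1$ to the second sum in (26) for $\mathbf h=8\mathbf r$. There are at most $Cn$ such indices, and (27) bounds the number of the other indices in $Q(\mathbf x)$. This proves (7).

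For (8), we may assume $\|\mathbf h\|_*+|t|=1$ by homogeneity. By (28), passing from $J$ to $(J\cap U(\mathbf x))\setminus E$ removes at most $C\varepsilon n$ terms from (25), each of size at most $\varepsilon^{-1/2}$. Replacing $\mathbf x_0$ by $\mathbf x$ in the remaining terms costs at most $\|\mathbf G_J\mathbf r\|_1\le C\varepsilon n$. Hence
$$\|\mathbf G_{U(\mathbf x)\setminus E}(\mathbf h-t\mathbf x)\|_1\ge n\big(c\,d_{\mathbf x_0}(\mathbf h,t)-C\sqrt\varepsilon\big).$$
Finally, a minimizer $\lambda$ for $d_{\mathbf x_0}(\mathbf h,t)$ satisfies $|\lambda|\le|t|+d_{\mathbf x_0}(\mathbf h,t)\le2$. Therefore $d_{\mathbf x}(\mathbf h,t)\le d_{\mathbf x_0}(\mathbf h,t)+20\varepsilon$, and (8) follows. □
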